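# WHEN DECENTRALIZED FEDAVG BEATS THE SERVER: A SHARP SPEED LIMIT IN THE INTERPOLATION REGIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated Averaging (FedAvg) converges linearly on interpolating Polyak-Łojasiewicz (PL) objectives, both with a server and over a network. Existing guarantees treat the network as a cost. We ask how much *faster* than the server a network can be, with the same data, step size and number of local updates. We answer this for every irreducible doubly stochastic mixing matrix $P$, globally for least squares and near an interpolator for non-convex PL losses. For symmetric $P$, the largest gain in the linear rate is exactly $\max\{1,1-\lambda_{\min}(P)\}\le2$. For every other $P$ the gain is unbounded. In dimension $d$ and at accuracy $\epsilon$, its exact order is $\min\{d,\log(1/\epsilon)\}^{2\phi/\pi}$, where $\phi$ is the half-angle of the smallest sector containing the numerical range of $I-P$. As a consequence, cyclic projections onto $N$ subspaces of $\mathbb R^d$ can outperform averaged projections by a factor of order $d^{1-2/N}$, and by no more.

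## 1 INTRODUCTION

In FedAvg (McMahan et al., 2017), $N$ clients alternate between local gradient steps and model averaging. In the *server* setting all models are averaged exactly. In the *decentralized* setting each client averages only with its neighbors.

Maralappanavar et al. (2022) proved linear convergence in both settings for PL losses under interpolation. Their decentralized bound is the weaker one, and in their Figure 8 a ring is slower than the server. Their proof also contains a reverse inequality (their Lemma 7), which bounds the current loss by the next loss and the drift, and so limits how quickly the algorithm can progress. These two observations suggest a question:

*On one and the same interpolating problem, can a network converge faster than the server, and by how much?*

Comparing two worst-case upper bounds cannot settle this. We need a lower bound on the network's error that holds on every instance, expressed through the server's rate on that instance.

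**Contributions.**

- For symmetric mixing, we determine the largest possible gain exactly (Theorem 1).
- For general mixing, we prove a speed limit governed by one angle of $P$ (Theorem 2). Its constant is absolute, and it allows any heterogeneity, batch size and number of local updates.
- We show that every non-symmetric $P$ attains this limit, up to a factor depending only on $P$ (Theorem 3).

**Table 1.** Here $\ell=\log(1/\epsilon)$, and the server needs $\Theta(\tau\ell)$ rounds. The last column is for large $d$ and $\tau$. Constants depend only on $P$.

| Mixing matrix | Largest gain in linear rate | Fewest possible rounds |
|---|---|---|
| Symmetric, positive semidefinite | $1$ | $\Theta(\tau\ell)$ |
| Symmetric | $\max\{1,1-\lambda_{\min}(P)\}$ | $\Theta(\tau\ell)$ |
| One-way ring on $N$ nodes | $\Theta(d^{1-2/N})$ | $\Theta(\tau\ell^{2/N})$ |
| General, with angle $\phi$ | $\Theta(d^{2\phi/\pi})$ | $\Theta(\tau\ell^{1-2\phi/\pi})$ |

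Related work and all proofs are in the Appendix.

## 2 PROBLEM SETTING

The objective is $\Phi=\frac1N\sum_{k=1}^N\Phi_k$ with $N\ge2$. Each $\Phi_k$ is the average of finitely many sample losses $\Phi_{k,j}:\mathbb R^d\to[0,\infty)$.

**Assumption 1 (Sample-wise smoothness).** Each $\Phi_{k,j}$ is $C^2$ and has an $L$-Lipschitz gradient.

**Assumption 2 (Interpolation and PL).** The set $\mathcal W^*=\{\Phi=0\}$ is nonempty, and $\|\nabla\Phi\|^2\ge\mu\Phi$ for some $\mu>0$.

**Assumption 3 (Mixing).** The matrix $P=(p_{ki})$ is nonnegative, doubly stochastic and irreducible.

**Algorithm (FedAvg).** All clients start at a common point $w$. Each round has two steps.

1. Client $k$ takes $T$ SGD steps on $\Phi_k$ with step size $\eta\in(0,1/L]$. It uses independent uniformly sampled mini-batches, or full batches.
2. Client $k$ replaces its model $w_k$ by $\sum_ip_{ki}w_i$.

The server setting is $P=Q:=\frac1N\mathbf 1\mathbf 1^\top$.

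Fix $w^*\in\mathcal W^*$ with $\nabla^2\Phi(w^*)\ne0$, and let $w_k^R$ be the model of client $k$ after $R$ rounds.

**Definition 1.** The relative error is
$$\mathcal E_P(R)=\limsup_{w\to w^*}\frac{\big(\frac1N\sum_k\mathbb E\,\mathrm{dist}^2(w_k^R,\mathcal W^*)\big)^{1/2}}{\|w-w^*\|}.$$
The round complexity and the linear rate are
$$R_P(\epsilon)=\inf\{R:\mathcal E_P(R)\le\epsilon\},\qquad \rho_P=\limsup_{R\to\infty}\mathcal E_P(R)^{1/R}.$$

For least squares the iteration is affine, so these quantities are global: $\mathcal E_P(R)$ is the worst ratio of final to initial distance from $\mathcal W^*$, over all starting points.

Let $\mathcal V$ be the range of $\nabla^2\Phi(w^*)$. On $\mathcal V$, define
$$M_k=(I-\eta\nabla^2\Phi_k(w^*))^T,\qquad A_k=I-M_k,\qquad \frac1\tau=\lambda_{\min}\Big(\frac1N\sum_kA_k\Big).$$
Here $T$ is a power; transposes are written $\top$. We have $1\le\tau<\infty$. Throughout, $\ell=\log(1/\epsilon)\ge3$. Lemma 1 shows that $\tau$ determines the server's speed:
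$$(\tau-1)\ell\le R_Q(\epsilon)\le5\tau\ell. \tag{1}$$
With full batches, $\rho_Q=1-1/\tau$.

## 3 SYMMETRIC MIXING

**Theorem 1.** Let Assumptions 1–3 hold with $P$ symmetric, and put $\beta=\max\{1,1-\lambda_{\min}(P)\}$. For all $R\ge1$,
$$\mathcal E_P(R)\ge(1-1/\tau)^{1/2}\,(1-\beta/\tau)_+^R .$$
With full batches, it follows that $1-\rho_P\le\beta(1-\rho_Q)$. For each $P$, the constant $\beta$ is the best possible, already for least squares in dimension two.

Thus positive semidefinite mixing never improves the server's full-batch rate. An even ring with weights $1/3$ can improve it by a factor arbitrarily close to $4/3$.

## 4 GENERAL MIXING

**Definition 2.** The angle and the exponent of $P$ are
$$\phi=\max\big\{|\arg\psi^*(I-P)\psi| : 0\ne\psi\in\mathbb C^N,\ \psi\perp\mathbf 1\big\},\qquad\alpha=\frac{2\phi}{\pi}.$$

Let $\gamma=1-\lambda_2\big(\frac{P+P^\top}2\big)$, which is positive by irreducibility. Since $\operatorname{Re}\psi^*(I-P)\psi\ge\gamma\|\psi\|^2$ for $\psi\perp\mathbf 1$, we have $0\le\alpha<1$. Moreover, $\alpha=0$ exactly when $P$ is symmetric.

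**Theorem 2 (Speed limit).** There is an absolute constant $C$ such that, under Assumptions 1–3,
$$R_Q(\epsilon)\le5\tau\ell\le C\min\{Nd,\ell\}^{\alpha}\,\big(R_P(\epsilon)+\ell\big).$$

The additive $\ell$ is necessary. Take $\Phi_1(x,y)=x^2/2$, $\Phi_2(x,y)=y^2/2$ and $\eta=1$. Two clients that swap models finish in two rounds, whereas the server halves the error in each round.

**Theorem 3 (The limit is attained).** Let $P$ satisfy Assumption 3 and be non-symmetric, and let $1\le m\le d/3$ be an integer. There are least-squares problems in $\mathbb R^d$, with $L=\eta=1$ and arbitrarily large $\tau$, such that for every $T\ge1$ and every $\ell\ge\max\{3,m\}$,
$$R_Q(\epsilon)\ge\frac{\gamma}{33}\,m^\alpha\,\big(R_P(\epsilon)+\ell\big).$$

In these problems each local loss is half the squared distance to a subspace, so it is perfectly conditioned in the PL sense. The inequality remains true if the server uses any other $T$ and any other $\eta\le1/L$.

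**Corollary 1.** Fix $P$, and let $d\ge3$. With suprema over all problems and algorithm parameters of Section 2, and full batches in the second supremum,
$$\sup\frac{R_Q(\epsilon)}{R_P(\epsilon)+\ell}=\Theta\big(\min\{d,\ell\}^\alpha\big),\qquad \sup\frac{1-\rho_P}{1-\rho_Q}=\Theta(d^\alpha).$$
The constants depend only on $P$.

**Rings.** Give a ring with $N\ge3$ nodes weight $a$ in one direction, $b$ in the other, and $1-a-b$ on the diagonal. Then $I-P$ is normal, with eigenvalues $(a+b)(1-\cos\theta)+i(a-b)\sin\theta$ for $\theta\in\frac{2\pi}N\mathbb Z$. Hence
$$\tan\phi=\frac{|a-b|}{a+b}\cot\frac\pi N .$$
Any imbalance makes the possible gain unbounded. A one-way ring has $\alpha=1-2/N$, which gives the following statement about two classical methods.

**Corollary 2.** Fix $N\ge3$. Let $\Pi_1,\dots,\Pi_N$ range over orthogonal projections onto subspaces of $\mathbb R^d$ with trivial intersection. Writing $\operatorname{spr}$ for the spectral radius,
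$$\sup\frac{1-\operatorname{spr}(\Pi_N\cdots\Pi_1)}{1-\operatorname{spr}\big(\frac1N\sum_k\Pi_k\big)}=\Theta\big(d^{1-2/N}\big)\qquad(d\to\infty).$$

The gain is already visible with one scalar equation per client.

**Example 1.** Let $w=(x_1,\dots,x_{N-1},y)$ and $\eta=1$. Take
$$\Phi_k=\frac{(y-hx_k)^2}{2(1+h^2)}\quad(k<N),\qquad\Phi_N=\frac{y^2}2 .$$
If each client passes its model to the next one around the ring, then $\liminf_{h\to0}(1-\rho_P)/(1-\rho_Q)\ge N$.

## A APPENDIX

### A.1 NOTATION

Norms are Euclidean norms and the corresponding operator norms. On $\mathcal V^N$ and its complexification, we write
$$\mathbf P=P\otimes I,\quad\mathbf Q=Q\otimes I,\quad M=\operatorname{diag}(M_k),\quad A=I-M,\quad J=\mathbf PM .$$
Thus $0\preceq M\preceq I$ and $\|\mathbf P\|=1$. The sector $\Sigma=\{re^{i\theta}:r\ge0,\ |\theta|\le\phi\}$ is a convex cone. For matrices, $\operatorname{Re}$ and $\operatorname{Im}$ act entrywise.

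### A.2 CONCLUSION

The advantage of a network over the server is bounded if and only if its mixing matrix is symmetric. Otherwise, the angle of $I-P$ determines how the advantage grows with dimension and accuracy.

The results have three limitations. For non-quadratic losses they are local. The extremal problems are ill-conditioned and tailored to $P$, so they do not predict a gain on typical data. Finally, the comparison is with plain FedAvg, without server momentum or extrapolation.

### A.3 RELATED WORK

Linear rates for decentralized methods under interpolation were proved by Koloskova et al. (2020) for strongly convex losses, and by Maralappanavar et al. (2022) and Wu et al. (2024) for PL losses. Neglia et al. (2020), Vogels et al. (2022) and Takezawa et al. (2026) explain why sparse networks often lose less than the spectral gap predicts. These works limit the cost of decentralization. Chen et al. (2026) use performance estimation to argue that decentralization can also accelerate optimization. To our knowledge, the largest instance-wise gain of a given network has not been determined before.

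The closest exact comparison concerns two subspaces with angle cosine $c$. Alternating projections have rate $c^2$ per sweep (Kayalar & Weinert, 1988), and averaged projections have rate $(1+c)/2$ (Reich & Zalas, 2017). The ratio in Corollary 2 is then at most $4$. Theorem 1 extends this to all symmetric networks, while Corollary 2 shows that boundedness fails from three subspaces on. For several subspaces, Badea et al. (2012) relate norms of products of projections to a generalized angle. Numerical ranges were used to study such products by Delyon & Delyon (1999).

Several ideas below come from other areas. Acceleration by non-reversibility is known for diffusions (Lelièvre et al., 2013), where the antisymmetric part of the drift can be chosen freely. The gap between transient and asymptotic behavior of non-normal matrices is treated by Trefethen & Embree (2005). Applying the Phragmén–Lindelöf principle to a sectorial resolvent is the method behind the completeness theorems of Keldysh and Lidskii (Gohberg & Krein, 1969, Chapter V). We use a quantitative version for a truncated resolvent. The matrix in Lemma 6 is the classical Grünwald–Letnikov fractional difference.

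### A.4 USEFUL LEMMAS

The first lemma reduces the problem to linear algebra.

**Lemma 1.** We have
$$\mathcal E_P(R)\ge\max_{\xi\in\mathcal V,\ \|\xi\|=1}\frac{\|J^R(\mathbf 1\otimes\xi)\|}{\sqrt N},$$
with equality for full batches. Moreover, (1) holds.

*Proof:* Every sample loss is minimized at $w^*$. Its Hessian there lies between $0$ and $LI$, and vanishes on $\mathcal V^\perp$. We first show that, for $\xi\in\mathcal V$ and $\nu\in\mathcal V^\perp$,
$$\mathrm{dist}(w^*+\xi+\nu,\mathcal W^*)=\|\xi\|+o(\|\xi+\nu\|). \tag{2}$$
A smooth PL function satisfies $\Phi\ge c\,\mathrm{dist}^2(\cdot,\mathcal W^*)$ for some $c>0$ (Karimi et al., 2016, Theorem 2). Since $\Phi(w^*+\nu)=o(\|\nu\|^2)$, this gives the upper bound in (2). Conversely, a nearest point $w'\in\mathcal W^*$ satisfies $\|w'-w^*\|\le2\|\xi+\nu\|$ and $\nabla\Phi(w')=0$. By Taylor expansion, the $\mathcal V$-component of $w'-w^*$ is $o(\|\xi+\nu\|)$. This gives the lower bound.

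For fixed $R$ there are finitely many batch sequences. Differentiating the algorithm at $w^*$ and using (2), we get
$$\mathcal E_P(R)^2=\max_{\xi\in\mathcal V,\ \|\xi\|=1}\tfrac1N\,\mathbb E\|\hat J_R\cdots\hat J_1(\mathbf 1\otimes\xi)\|^2 .$$
The $\hat J_r$ are independent copies of $\mathbf P\operatorname{diag}(\hat M_k)$. Here $\hat M_k$ is a product of $T$ independent factors $I-\eta\hat H$, with $\hat H$ a batch Hessian. Since $\mathbb E\hat J_r=J$, Jensen's inequality proves the first claim. For $P=Q$ it yields $\mathcal E_Q(R)\ge(1-1/\tau)^R$, and hence $R_Q(\epsilon)\ge(\tau-1)\ell$.

For the upper bound in (1), one local step satisfies $\|x\|^2-\|(I-\eta\hat H)x\|^2\ge\eta x^\top\hat Hx$. Put $H_k=\nabla^2\Phi_k(w^*)$. Summing over the steps and applying Jensen's inequality gives
$$\|x\|^2-\mathbb E\|\hat M_kx\|^2\ge\sum_{t=0}^{T-1}\eta\,x^\top H_k(I-\eta H_k)^{2t}x\ge\tfrac12x^\top A_kx .$$
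The last step uses $\sum_{t<T}a(1-a)^{2t}=\frac{1-(1-a)^{2T}}{2-a}$ for $a\in[0,1]$. By convexity, $\mathbb E\|\frac1N\sum_k\hat M_kx\|^2\le(1-\frac1{2\tau})\|x\|^2$. Therefore $R_Q(\epsilon)\le\lceil4\tau\ell\rceil\le5\tau\ell$. □

Next, we follow the server's slowest direction through the network. Let $\xi$ be a unit eigenvector of $\frac1N\sum_kA_k$ with eigenvalue $1/\tau$, and set
$$u=\frac{\mathbf 1\otimes\xi}{\sqrt N},\qquad v=M^{1/2}u,\qquad K=M^{1/2}\mathbf PM^{1/2}.$$
Then $u^\top Au=1/\tau$, $\|v\|^2=1-1/\tau$ and $\|K\|\le1$.

**Lemma 2.** We have $\|K^Rv\|\le\mathcal E_P(R)$, and $x^*(I-K)x\in\Sigma$ for every complex vector $x$.

*Proof:* The first claim follows from $K^Rv=M^{1/2}J^Ru$ and Lemma 1. For the second, write
$$I-K=A+M^{1/2}(I-\mathbf P)M^{1/2}. \tag{3}$$
The matrix $I-P$ annihilates $\mathbf 1$ on both sides, so its quadratic form takes values in $\Sigma$ on all of $\mathbb C^N$. Since $\Sigma$ is a convex cone containing $[0,\infty)$, the same holds for $I-\mathbf P$ and for (3). □

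All our examples come from one family. Given real $m'\times m$ matrices $B_1,\dots,B_N$ and $h>0$, let
$$V_k=\{(x,hB_kx):x\in\mathbb R^m\},\qquad\Phi_k=\tfrac12\mathrm{dist}^2(\cdot,V_k),\qquad\eta=1 .$$
Each client has this single sample loss, and Assumptions 1 and 2 hold with $L=1$ and $w^*=0$. For every $T$, the local update is the orthogonal projection onto $V_k$. Define
$$S_P=\sum_{j,k}(I-P)_{jk}B_j^\top B_k .$$
We assume $S_Q\succ0$. Then $\bigcap_kV_k=\{0\}$, so $\mathcal V$ is the whole space. We write $J_h$ for $J$.

**Lemma 3.** For this family, the following hold.

(a) $1/\tau\le h^2\lambda_{\min}(S_Q)/N$.

(b) For $t>0$ and $R_h=\lceil tN/h^2\rceil$, we have $\limsup_{h\to0}\|J_h^{R_h}\|\le\|e^{-tS_P}\|$.

(c) $\displaystyle\liminf_{h\to0}\frac{1-\rho_P}{1-\rho_Q}\ge\frac{\min\{\operatorname{Re}\lambda:\lambda\in\operatorname{spec}S_P\}}{\lambda_{\min}(S_Q)}$.

*Proof:* (a) Let $\bar B=\frac1N\sum_kB_k$ and $w=(x,h\bar Bx)$ with $\|x\|=1$. Then $\|w\|\ge1$, and
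$$\sum_kw^\top A_kw=\sum_k\mathrm{dist}^2(w,V_k)\le h^2\sum_k\|(B_k-\bar B)x\|^2=h^2x^\top S_Qx .$$
Minimize over $x$.

(b) We construct an almost invariant subspace. Put $\tilde B_k=\sum_jp_{kj}B_j$ and $F_k=B_k^\top(B_k-\tilde B_k)$, so that $\sum_kF_k=S_P$. Choose matrices $\Gamma_k$ with
$$\Gamma_k-\sum_jp_{kj}\Gamma_j=\frac{S_P}N-\sum_jp_{kj}F_j .$$
They exist because the right-hand sides sum to zero and $I-P$ has range $\mathbf 1^\perp$. Define $E_hx=(x+h^2\Gamma_kx,\ h\tilde B_kx)_{k=1}^N$.

The projection of $(x,y)$ onto $V_k$ is $(\hat x,hB_k\hat x)$, where $\hat x=(I+h^2B_k^\top B_k)^{-1}(x+hB_k^\top y)$. On the $k$-th block of $E_hx$, this gives $\hat x=x+h^2(\Gamma_k-F_k)x+O(h^4)$. After mixing, the choice of $\Gamma_k$ yields
$$J_hE_h=E_h\big(I-h^2S_P/N\big)+O(h^3).$$
Suppose that $Rh^2/N\to t$. We have $\|J_h\|\le1$, and the first $R$ powers of $I-h^2S_P/N$ are uniformly bounded. Telescoping therefore accumulates an error $O(Rh^3)=O(h)$. Uniformly for $\|x\|\le1$,
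$$J_h^R\big(\mathbf 1\otimes(x,0)\big)\longrightarrow\mathbf 1\otimes(e^{-tS_P}x,0). \tag{4}$$

To pass to arbitrary vectors, consider the cyclic classes of $P$; there is only one if $P$ is aperiodic. They have equal sizes, because $P$ is doubly stochastic. The map $J_h$ cyclically permutes the spaces of vectors supported on single classes.

Let $\mathcal U$ consist of the vectors whose blocks equal some $(x_c,0)$ throughout each class $c$. The image under $J_h^R$ of the part on class $c$ is the restriction of $J_h^R(\mathbf 1\otimes(x_c,0))$ to one class. Different $c$ give different classes. By (4), the norm of $J_h^R$ on $\mathcal U$ is at most $\|e^{-tS_P}\|+o(1)$.

Finally, $J_h\to J_0=P\otimes\operatorname{diag}(I,0)$. By the Perron–Frobenius theorem, $J_0^i$ maps the unit ball to within $o(1)$ of the unit ball of $\mathcal U$ as $i\to\infty$. Write $J_h^{R_h}=J_h^{R_h-i}J_h^i$, let $h\to0$, and then let $i\to\infty$.

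(c) Since $\rho_P\le\|J_h^{R_h}\|^{1/R_h}$, part (b) gives
$$\liminf_{h\to0}\frac N{h^2}(1-\rho_P)\ge-\frac1t\log\|e^{-tS_P}\| .$$
As $t\to\infty$, the right side tends to the smallest real part of an eigenvalue of $S_P$. Combine this with (a). □

### A.5 PROOF OF THEOREM 1

Put $\rho=1-1/\tau$. The bounds are trivial if $\rho=0$ or $\tau\le\beta$, so assume otherwise. We have $\mathbf P\succeq\mathbf Q-(\beta-1)(I-\mathbf Q)$, $\mathbf QMu=\rho u$ and $\|Mu\|^2\le\rho$. Hence
$$v^\top Kv=(Mu)^\top\mathbf P(Mu)\ge\rho^2-(\beta-1)(\rho-\rho^2)=\|v\|^2(1-\beta/\tau).$$
The matrix $K$ is symmetric. Jensen's inequality for $x\mapsto x^{2R}$, applied to its spectral measure at $v$, gives $\|K^Rv\|\ge\|v\|(1-\beta/\tau)^R$. Lemma 2 now proves the bound.

Identical clients give $\rho_P=\rho_Q$, which proves sharpness when $\beta=1$. When $\beta>1$, take $m=m'=1$ in Lemma 3, and let $(B_k)_k$ be a unit eigenvector of $P$ for $\lambda_{\min}(P)$. Then $S_P=\beta$ and $S_Q=1$, so Lemma 3(c) proves sharpness. □

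### A.6 PROOF OF THEOREM 2

We encode the first $R$ rounds in a holomorphic function. If the error after $R$ rounds is small, this function obeys the resolvent bound outside $\Sigma$. Its growth inside $\Sigma$ is limited both by $\ell$ and by the dimension. These facts bound it near the origin, where a slow server forces it to be large.

#### A.6.1 USEFUL LEMMAS TO PROVE THEOREM 2

**Lemma 4.** Let $n\ge1$, and let $f$ be holomorphic in a neighborhood of $\{|z|\le2\}$. Suppose that on this disc $|f(z)|\le e^n$ and $|f(z)|\le1/\mathrm{dist}(z,\Sigma)$. Then $|f(-x)|\le16n^\alpha$ for $0\le x\le2$.

*Proof:* The case $\phi=0$ follows by enlarging the sector and passing to the limit, so let $\phi>0$. Put $s=\frac12n^{-\alpha}$ and
$$\Omega=\{-s+re^{i\theta}:0\le r\le1,\ |\theta|\le\phi\}.$$
The straight sides of $\Omega$ are at distance at least $s\sin\phi$ from $\Sigma$. So $|f|\le1/(s\sin\phi)$ on these sides, while $|f|\le e^n$ on the arc.

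The map $\omega=(z+s)^{1/\alpha}$ takes $\Omega$ onto the right half of the unit disc. There, the harmonic measure of the arc is
$$\frac2\pi\arctan\frac{2\operatorname{Re}\omega}{1-|\omega|^2}\le\frac4\pi\arctan|\omega|\le\frac4\pi|\omega| .$$
The maximum principle for $\log|f|$ therefore gives
$$|f(z)|\le\frac1{s\sin\phi}\exp\Big(\frac4\pi\,n\,|z+s|^{1/\alpha}\Big),\qquad z\in\Omega. \tag{5}$$

Now let $z=se^{i\theta}$ with $|\theta|\le\pi$.

- If $|\theta|\le2\phi$, then $\arg(z+s)=\theta/2$ and $|z+s|\le n^{-\alpha}$. Thus $z\in\Omega$, and (5) gives $|f(z)|\le4/(s\sin\phi)$.
- If $|\theta|>2\phi$, then $\mathrm{dist}(z,\Sigma)\ge s\sin(|\theta|/2)$.

Since $|z-s|=2s\sin(|\theta|/2)$, both cases give $|(z-s)f(z)|\le8$. By the maximum modulus principle this holds for all $|z|\le s$. Hence $|f(-x)|\le8/s$ for $0\le x\le s$. For $x\ge s$, use $|f(-x)|\le1/x$. □

The next lemma expresses the slowness of the server through the resolvent of the network.

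**Lemma 5.** For $\zeta=1+1/\tau$, we have $g:=v^\top(\zeta I-K)^{-1}v\ge\frac\tau3(1-1/\tau)^2$.

*Proof:* Put $x=(\zeta I-K)^{-1}v$ and $y=M^{1/2}x$. Pair the identity $v=(\zeta I-K)x$ first with $x$ and then with $v$. Using (3) and $u^\top(I-\mathbf P)=0$, we obtain
$$g=\tfrac1\tau\|x\|^2+x^\top Ax+y^\top(I-\mathbf P)y,$$
$$\|v\|^2=\tfrac1\tau v^\top x+v^\top Ax-(Au)^\top(I-\mathbf P)y .$$
Since $\|\mathbf P\|\le1$, we have $\|(I-\mathbf P)y\|^2\le2y^\top(I-\mathbf P)y$. The Cauchy–Schwarz inequality gives
$$\|v\|^4\le g\big(\tfrac1\tau\|v\|^2+v^\top Av+2\|Au\|^2\big)\le\frac{3g}\tau ,$$
where we used $v^\top Av+2\|Au\|^2=u^\top(A+A^2)u\le2/\tau$. □

#### A.6.2 COMPLETING THE PROOF OF THEOREM 2

We may assume that $R=R_P(\epsilon)$ is finite. By Lemma 2, $\|K^Rv\|\le e^{-\ell}$. Set
$$\delta=\frac{\ell}{6(R+\ell)},\qquad G=\frac{I-K}\delta,\qquad\zeta=1-\delta z .$$
For $|z|\le3$ we have $|\zeta|\ge1-3\delta\ge e^{-6\delta}$. Hence $|\zeta|^{-r}\le e^\ell$ for $0\le r\le R$. The function
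$$f(z)=\frac\delta2\sum_{r=0}^{R-1}\zeta^{-r-1}\,v^\top K^rv$$
is holomorphic near $\{|z|\le3\}$. Summing the geometric series shows that, off the spectrum of $G$,
$$f(z)=\tfrac12\,v^\top(G-zI)^{-1}\big(v-\zeta^{-R}K^Rv\big). \tag{6}$$

**Step 1: the bound outside the sector.** For a unit vector $x$, Lemma 2 gives $\|(G-zI)x\|\ge|x^*Gx-z|\ge\mathrm{dist}(z,\Sigma)$. The last factor in (6) has norm at most $2$. So for $|z|\le3$,
$$|f(z)|\le\|(G-zI)^{-1}\|\le\frac1{\mathrm{dist}(z,\Sigma)}. \tag{7}$$
The first inequality also holds inside $\Sigma$, off the spectrum of $G$.

**Step 2: growth in terms of the accuracy.** The defining sum gives $|f(z)|\le\frac\delta2Re^\ell\le e^{2\ell}$ for $|z|\le3$.

**Step 3: growth in terms of the dimension.** Let $\sigma_1,\dots,\sigma_D$ be the eigenvalues of $G$ with multiplicity, so that $D\le Nd$. Put $q(z)=\prod_j(\sigma_j-z)$ and $\Delta=\prod_j(1+|\sigma_j|)$.

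The adjugate $q(z)(G-zI)^{-1}$ is a matrix polynomial of degree less than $D$. On $|z+2|\le1$, its norm is at most $3^D\Delta$ by (7). Divide it by $(z+2)^D$ and apply the maximum principle outside that disc. This bounds its norm by $15^D\Delta$ on $|z|\le3$. Consequently $|fq|\le15^D\Delta$ there.

Fix $|z_0|\le2$. By Jensen's formula, the mean of $\log|q|$ over the circle $|z-z_0|=1$ is
$$\sum_j\log\max\{1,|\sigma_j-z_0|\}\ge\log\big(4^{-D}\Delta\big).$$
Since $\log|f|$ is subharmonic, we conclude that $|f(z_0)|\le60^D\le e^{5Nd}$.

**Step 4: conclusion.** Steps 1–3 allow us to apply Lemma 4 with $n=5\min\{Nd,\ell\}$. It gives
$$|f(-x)|\le80\min\{Nd,\ell\}^\alpha,\qquad0\le x\le2 .$$
Suppose that $\delta\tau>1$, so that $\tau>6$. Take $x=1/(\delta\tau)$, which corresponds to $\zeta=1+1/\tau$. Then $\|(\zeta I-K)^{-1}\|\le\tau$. By (6) and Lemma 5,
$$f(-x)\ge\frac\delta2\big(g-e^{-\ell}\tau\big)\ge\frac{\delta\tau}2\Big(\frac{25}{108}-e^{-3}\Big)\ge\frac{\delta\tau}{12}.$$
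Hence $\delta\tau\le960\min\{Nd,\ell\}^\alpha$. This is also true if $\delta\tau\le1$. Substituting the value of $\delta$ and using (1) completes the proof. □

### A.7 PROOF OF THEOREM 3

By Lemma 3, the network's speed is governed by $e^{-tS_P}$ and the server's by $\lambda_{\min}(S_Q)$. We first give a matrix whose eigenvalues all equal one, but whose symmetric part is nearly singular. We then realize it as $S_P$, with $S_Q$ proportional to its symmetric part.

#### A.7.1 A USEFUL LEMMA TO PROVE THEOREM 3

For $0<\alpha<1$, write $(1-z)^\alpha=1-\sum_{j\ge1}c_jz^j$, where $c_j>0$ and $\sum_jc_j=1$. Let $Z$ be the $m\times m$ matrix with ones on the subdiagonal and zeros elsewhere. Define
$$S=I-\sum_{j=1}^{m-1}c_jZ^j,\qquad S_\pm=\frac{S\pm S^\top}2 .$$

**Lemma 6.** The following hold.

(a) $x^*Sx\in\Sigma$ for all $x\in\mathbb C^m$.

(b) $\|e^{-tS}\|\le2^me^{-t/2}$ for $t\ge0$.

(c) $0<\lambda_{\min}(S_+)\le2m^{-\alpha}$.

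*Proof:* (a) We have
$$x^*Sx=\frac1{2\pi}\int_0^{2\pi}(1-e^{i\theta})^\alpha\Big|\sum_jx_je^{ij\theta}\Big|^2d\theta .$$
Since $\operatorname{Re}(1-e^{i\theta})\ge0$ and $\alpha\pi/2=\phi$, the integrand lies in $\Sigma$.

(b) Conjugation by $\operatorname{diag}(2^{-j})$, whose condition number is less than $2^m$, replaces $Z$ by $Z/2$. Moreover $\|\sum_jc_j(Z/2)^j\|\le1/2$. So the conjugated exponential has norm at most $e^{-t}e^{t/2}$.

(c) Positivity follows from $\sum_{j<m}c_j<1$. The sum of the entries of $S$ is the coefficient of $z^{m-1}$ in $(1-z)^{\alpha-2}$. Therefore
$$\frac{\mathbf 1^\top S_+\mathbf 1}m=\prod_{j=2}^m\Big(1-\frac\alpha j\Big)\le\Big(\frac2{m+1}\Big)^\alpha\le2m^{-\alpha}.\qquad\square$$

#### A.7.2 COMPLETING THE PROOF OF THEOREM 3

Take a maximizer in Definition 2. After rescaling it, and conjugating it if necessary, we have $\psi\perp\mathbf 1$ and $\psi^*(I-P)\psi=e^{i\phi}$. In particular, $\gamma\|\psi\|^2\le\cos\phi$. Define the Hermitian matrix
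$$Y=\frac{S_+}{\cos\phi}-\frac{iS_-}{\sin\phi}.$$
If $x^*Sx=a+ib$, then $x^*Yx=a/\cos\phi+b/\sin\phi$. This is nonnegative by Lemma 6(a), so $Y\succeq0$. Set
$$B_k=\begin{pmatrix}\operatorname{Re}(\psi_kY^{1/2})\\ \operatorname{Im}(\psi_kY^{1/2})\end{pmatrix}\in\mathbb R^{2m\times m}.$$
Then $B_j^\top B_k=\operatorname{Re}(\bar\psi_j\psi_kY)$, and hence
$$S_P=\operatorname{Re}(e^{i\phi}Y)=S,\qquad S_Q=\frac{\|\psi\|^2}{\cos\phi}S_+,\qquad0<\lambda_{\min}(S_Q)\le\frac2{\gamma m^\alpha}. \tag{8}$$

Use these matrices in the family of Lemma 3, which then has dimension $3m$. If $d>3m$, replace each $V_k$ by $V_k\times\{0\}$. The added coordinates vanish in one round and do not affect $\tau$.

*The server.* Lemma 3(a) and (8) give $\tau\ge\gamma m^\alpha N/(2h^2)$. For small $h$, (1) yields
$$R_Q(\epsilon)\ge\frac{\gamma m^\alpha N\ell}{3h^2}.$$
Other choices of $\eta\le1$ and $T$ multiply every $A_k$ by $1-(1-\eta)^T\le1$, so this bound holds for them too.

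*The network.* Take $t=4m$. Lemma 6(b) gives $\|e^{-tS}\|<e^{-m}$. By Lemma 3(b), all small $h\le1$ satisfy $\|J_h^{R_h}\|\le e^{-m}$, with $R_h\le5mN/h^2$. This choice of $h$ does not depend on $\epsilon$. For $\ell\ge m$, submultiplicativity and Lemma 1 give
$$R_P(\epsilon)+\ell\le R_h\lceil\ell/m\rceil+\ell\le\frac{11N\ell}{h^2}.$$
Comparing the two bounds proves the theorem. □

### A.8 PROOFS OF THE COROLLARIES AND THE EXAMPLE

**Corollary 1.** The first upper bound is Theorem 2. For the second, we may assume $\rho_P<1$. Then $\limsup_{\ell\to\infty}R_P(\epsilon)/\ell\le1/(1-\rho_P)$. Dividing Theorem 2 by $\ell$ and letting $\ell\to\infty$ gives $\tau(1-\rho_P)\le C(Nd)^\alpha$.

For symmetric $P$, both lower bounds follow from identical clients with full batches and $\tau=2$. For non-symmetric $P$, the first follows from Theorem 3 with $m=\lfloor\min\{d/3,\ell\}\rfloor$. For the second, take $m=\lfloor d/3\rfloor$. All eigenvalues of $S$ equal one, so Lemma 3(c) and (8) show that the supremum is at least $\gamma m^\alpha/2$. □

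**Corollary 2.** Let $P$ be the cyclic permutation with $p_{k+1,k}=1$, indices taken modulo $N$. Its exponent is $1-2/N$. Take $\Phi_k(w)=\frac12\|(I-\Pi_k)w\|^2$ and $\eta=1$. Then $\rho_Q=\operatorname{spr}(\frac1N\sum_k\Pi_k)$.

The matrix $J^N$ is block diagonal. Its blocks are the cyclic rotations of $\Pi_N\cdots\Pi_1$, which share one spectral radius. By Lemma 1, $\mathcal E_P$ is nonincreasing, and $\mathcal E_P(Nr)$ is within a factor $\sqrt N$ of the largest norm of the $r$-th powers of these blocks. Hence $\rho_P^N=\operatorname{spr}(\Pi_N\cdots\Pi_1)$.

Now use $1-\rho_P\le1-\rho_P^N\le N(1-\rho_P)$ and Corollary 1. The problems that prove its lower bound are of the required form. □

**Example 1.** In Lemma 3, take $m=N-1$ and $m'=1$. Let $B_k$ be the $k$-th coordinate row vector for $k<N$, and let $B_N=0$. Then $S_P$ is the leading $(N-1)\times(N-1)$ block of $I-P$, which is triangular with unit diagonal. The matrix $S_Q=I_{N-1}-\frac1N\mathbf 1\mathbf 1^\top$ has smallest eigenvalue $1/N$. Lemma 3(c) gives the claim. □
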